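# At Fixed Bandwidth, Gaussian-Smoothed Log-Concave Densities Can Be Estimated from Quasi-Polynomially Many Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bootstrapping a kernel density estimator gives inference about its mean, the smoothed density. We ask how many observations this target requires when the dimension $d$ is large, the density is log-concave, and the kernel is Gaussian with covariance $h^2$ times that of the data, $0<h\le1$. The kernel estimator and Efron's bootstrap need $e^{cd}$ observations. We show that, for fixed $h$ and a fixed small $L_1$ error, $\exp(O(\log^5d))$ observations suffice and $\exp(\Omega(\log^2d))$ are necessary. For all $h\le 1$ and large $d$, the logarithm of the minimax sample size is $\min(h^{-2},d)$ up to a power of $\log(d/h)$. The proof shows that every smoothed log-concave law is close to the smoothed image of a Gaussian vector under a polynomial map of low degree. The estimator is not claimed to be computationally efficient.

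*Keywords:* Bootstrap, kernel estimation, log-concave density, high dimension, convergence rate.

## 1. Introduction

Efron's bootstrap [1] assesses a statistic by recomputing it on resamples of the data. Let $X_1,\dots,X_n$ be a sample from a density $f$ on $\mathbb R^d$ with mean $\mu$ and covariance $\Sigma$. Let $S$ be the sample covariance and $X_1^*,\dots,X_n^*$ a resample. Write $\gamma_\Gamma$ for the $N(0,\Gamma)$ density. The Gaussian kernel estimator, its bootstrap version and the smoothed density are

$$f_n(x)=\frac1n\sum_{i=1}^n\gamma_{h^2S}(x-X_i),\qquad f_n^*(x)=\frac1n\sum_{i=1}^n\gamma_{h^2S}(x-X_i^*),\qquad \bar f_h=f*\gamma_{h^2\Sigma}.$$

Thus $\bar f_h$ is the mean of $f_n$ when $S$ is replaced by $\Sigma$. Since $E^*f_n^*=f_n$, the bootstrap imitates fluctuations about this mean, and the bias must be removed by other means.

Li and Qiu [2] studied this scheme for fixed $d$ and stated a convergence rate whose exponent is proportional to $1/d$. We ask whether the deterioration with $d$ belongs to the problem or to the method.

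Earlier work points to an exponential cost. Goldfeld et al. [3] bound the $L_1$ distance between a Gaussian kernel estimator and its mean by $e^{O(d)}n^{-1/2}$ for subgaussian data. Over general classes, they also prove an exponential lower bound for estimating the smoothed entropy. Biroli and Mézard [4] describe how kernel estimators break down below an exponential sample size. For log-concave densities, Kur, Dagan and Rakhlin [5] prove that estimating $f$ itself takes $e^{cd}$ observations.

We show that, for log-concave $f$ and fixed $h$, the cost of estimating $\bar f_h$ is only quasi-polynomial. We know of no earlier subexponential bound for the whole log-concave class.

The proof uses the heat-flow transport of Kim and Milman [6]. Bounding the first derivative of such a transport on average, through posterior covariances, is an idea of Mikulincer and Shenfeld [7]. Our main step bounds derivatives of high order, losing only a logarithm of the dimension per derivative. Low-degree approximation has been used for scores of Gaussian mixtures by Gatmiry, Kelner and Lee [8], and for Lipschitz functions under log-concave measures by Bizeul and Klartag [9]. See also [10] for a recent comparison of density and score estimation.

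## 2. Main results

We use the following conditions.

a) $d\ge2$, and $f$ is a log-concave density on $\mathbb R^d$ with unknown mean and covariance.

b) The kernel is Gaussian, as above, and $0<h\le1$.

c) $0<\varepsilon\le1/2$, and $\ell=\log\dfrac{d}{h\varepsilon}$.

The letters $c,C,d_0$ denote positive universal constants, and $G$ is a standard Gaussian vector. Put

$$R(n,d,h)=\inf_{\hat f}\sup_fE\|\hat f-\bar f_h\|_1,$$

where $f$ ranges over a) and estimators may be randomized.

**Theorem 1.** Assume a), b), c).

(1) If $\log n\ge C\min\{h^{-2}\ell^5,\ d\ell\}$, then $R(n,d,h)\le\varepsilon$.

(2) If $d\ge d_0$ and $\log n\le c\min\{h^{-2},d\}$, then $R(n,d,h)\ge1/320$.

(3) If $d\ge d_0$, $h\ge d^{-1/20}$ and $\log n\le ch^{-2}\log^2d$, then $R(n,d,h)\ge1/4$.

Up to logarithms, the effective dimension is therefore $\min\{h^{-2},d\}$. At fixed $h$, a polynomial sample size is impossible and a quasi-polynomial one suffices. We do not close the gap between $\log^2d$ and $\log^5d$.

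The upper bound rests on a representation theorem. For a map $P:\mathbb R^d\to\mathbb R^d$, let

$$g_{P,\Gamma}(x)=E\gamma_\Gamma(x-P(G)).$$

This is the kernel estimator computed from an unlimited synthetic resample $P(G_1),P(G_2),\dots$.

**Theorem 2.** Assume a), b), c). There is a polynomial map $P$ of degree at most $m=\lceil Ch^{-2}\ell^4\rceil$ such that

$$\|g_{P,\,h^2\Sigma/2}-\bar f_h\|_1\le\varepsilon,\qquad E|\Sigma^{-1/2}(P(G)-\mu)|^2\le3d.$$

The usual scheme, by contrast, fails for every log-concave density.

**Theorem 3.** Assume a), b) and $d^3\le n\le e^{cd}$. Let $Y$ have density $\bar f_h$ and be independent of the sample. With probability at least $1-C/d$,

$$\max_i\gamma_{h^2S}(Y-X_i)\le e^{-cd}\,\bar f_h(Y).$$

On this event, $f_n(Y)$ and every bootstrap replicate $f_n^*(Y)$ are at most $e^{-cd}\bar f_h(Y)$. In particular, $E\|f_n-\bar f_h\|_1\ge2-C/d$.

For example, take $h=1$ and $\exp(C\log^5d)\le n\le e^{cd}$. The bootstrap percentile interval then misses $\bar f_h(Y)$ with probability tending to one as $d\to\infty$. Theorem 1 with $\varepsilon=d^{-2}$ and Markov's inequality give an estimator with $|\hat f(Y)/\bar f_h(Y)-1|\le1/d$, with probability at least $1-1/d$.

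## 3. Several lemmas

Write $\gamma_t=\gamma_{tI}$ and $\gamma=\gamma_1$. A density is *isotropic* if $\mu=0$ and $\Sigma=I$. For $X\sim f$ independent of $G$, put

$$V_t=-\log(f*\gamma_t),\qquad A_t(y)=\operatorname{Cov}(X\mid X+\sqrt t\,G=y).$$

The first lemma collects the published results that we use.

**Lemma 1.**

(1) (Klartag and Lehec [11, 12].) There is a universal $C_0$ such that, for isotropic log-concave $f$ and $t\ge C_0\log^2d$,
$$\mathbb P\{\|A_t(X+\sqrt t\,G)\|>2\}\le e^{-t/C_0}.$$
The time parameter in those papers is $1/t$.

(2) (The slicing theorem [13].) An isotropic log-concave density satisfies $\|f\|_\infty\le C^d$.

(3) (Minimum distance selection [14].) Given densities $g_1,\dots,g_N$ and $n$ observations from any density $p$, one can select $\hat g$ among them so that
$$E\|\hat g-p\|_1\le3\min_i\|g_i-p\|_1+C\sqrt{\log(2N)/n}.$$

(4) (Kellogg [15].) A homogeneous polynomial $Q$ of degree $k$ satisfies
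$$\sup_{|x|\le R}|\nabla Q|\le(k/R)\sup_{|x|\le R}|Q|.$$

Tensors carry the Euclidean norm $|\cdot|$ of their entries. For smooth $F:\mathbb R^d\to\mathbb R^d$, regard $\nabla^kF(x)$ as a linear map from $(\mathbb R^d)^{\otimes k}$ to $\mathbb R^d$, and let $\|\nabla^kF(x)\|$ be its operator norm. This map has rank at most $d$, so

$$|\nabla^kF|^2\le d\,\|\nabla^kF\|^2.\tag{1}$$

Only one factor $d$ appears in (1), however large $k$ is.

**Lemma 2.** For smooth $F,H:\mathbb R^d\to\mathbb R^d$ and $k\ge1$,

$$\Big\|\frac{\nabla^k(F\circ H)}{k!}-\nabla F(H)\frac{\nabla^kH}{k!}\Big\|\le\sum_{j=2}^k\frac{\|\nabla^jF(H)\|}{j!}\sum_{\substack{k_1+\dots+k_j=k\\k_i\ge1}}\ \prod_{i=1}^j\frac{\|\nabla^{k_i}H\|}{k_i!}.$$

*Proof.* Let $\mathrm{Sym}$ be the orthogonal projection onto symmetric tensors. Composing Taylor expansions gives

$$\frac{\nabla^k(F\circ H)}{k!}=\sum_{j=1}^k\ \sum_{k_1+\dots+k_j=k}\frac{\nabla^jF(H)}{j!}\circ\Big(\bigotimes_{i=1}^j\frac{\nabla^{k_i}H}{k_i!}\Big)\circ\mathrm{Sym},$$

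because the two sides agree on every $v^{\otimes k}$. The operator norm of a tensor product is the product of the operator norms. ∎

The next proof iterates a Poincaré inequality along Appell polynomials, a device for which we claim no novelty.

**Lemma 3.** If $f$ is log-concave and $t>0$, then everywhere

$$0\preceq\nabla^2V_t=t^{-1}I-t^{-2}A_t\preceq t^{-1}I,\qquad \|\nabla^k(\nabla V_t)\|\le k!\,t^{-(k+1)/2}\quad(k\ge2).$$

*Proof.* Let $\nu_y$ have density proportional to $f(x)e^{-|x-y|^2/2t}$, and let $a(y)$ be its mean. Differentiation gives $\nabla V_t=(y-a)/t$ and $\nabla a=A_t/t$. The Brascamp–Lieb inequality [16] gives

$$\operatorname{Var}_{\nu_y}(g)\le t\int|\nabla g|^2d\nu_y.\tag{2}$$

Hence $A_t\preceq tI$, which proves the first claim.

Fix $y$ and put $e_\theta(x)=e^{\theta\cdot x}/\int e^{\theta\cdot x'}\nu_y(dx')$. For a symmetric tensor $B$ of order $k$, define the polynomial

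$$Q_B(x)=\big\langle B,\nabla_\theta^ke_\theta(x)\big|_{\theta=0}\big\rangle.$$

Since $\int e_\theta\,d\nu_y=1$, it has mean zero when $k\ge1$. Since $\partial_{x_i}e_\theta=\theta_ie_\theta$, we have $\partial_iQ_B=kQ_{B_i}$, where $B_i$ is $B$ with its first index fixed at $i$. As $\sum_i|B_i|^2=|B|^2$, induction using (2) yields

$$\int Q_B^2\,d\nu_y\le(k!)^2t^k|B|^2.$$

Now $a(y+t\theta)=\int xe_\theta\,d\nu_y$. For any unit vector $v$, therefore,

$$t^k\,|v\cdot\nabla^ka(y)B|=|\operatorname{Cov}_{\nu_y}(v\cdot x,Q_B)|\le k!\,t^{(k+1)/2}|B|.$$

Thus $\|\nabla^ka\|\le k!\,t^{(1-k)/2}$. Division by $t$ finishes the proof. ∎

For the rest of this section, $f$ is isotropic and log-concave. Set $t_0=h^2/2$ and $\tau=2d/\varepsilon$. Solve, backwards in time,

$$\partial_t\Psi_t(z)=\tfrac12\nabla V_t(\Psi_t(z)),\qquad\Psi_\tau(z)=\sqrt\tau\,z,\qquad t_0\le t\le\tau.\tag{3}$$

The vector field is smooth and uniformly Lipschitz, so each $\Psi_t$ is a smooth diffeomorphism. Put $T=\Psi_{t_0}$.

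**Lemma 4.** The density of $\Psi_t(G)$ is at most $2f*\gamma_t$, and it is within $\varepsilon/2$ of $f*\gamma_t$ in $L_1$.

*Proof.* The density $p_t=f*\gamma_t$ satisfies $\partial_tp_t=-\operatorname{div}(\frac12p_t\nabla V_t)$. By Liouville's formula, $p_t(\Psi_t)\det\nabla\Psi_t$ does not depend on $t$. So $\Psi_t$ carries the density $q$ of $G+X/\sqrt\tau$ to $p_t$. By Jensen's inequality,

$$\frac{q(z)}{\gamma(z)}=E\exp\Big(\frac{z\cdot X}{\sqrt\tau}-\frac{|X|^2}{2\tau}\Big)\ge e^{-d/2\tau}=e^{-\varepsilon/4}.$$

Hence $\gamma\le2q$ and $\|\gamma-q\|_1\le\varepsilon/2$. Both properties pass to images under $\Psi_t$. ∎

Let $\lambda_t(z)\ge0$ be the least eigenvalue of $\nabla^2V_t(\Psi_t(z))$. Define

$$\omega_t(z)=\sqrt\tau\exp\Big(-\frac12\int_t^\tau\lambda_s(z)\,ds\Big),\qquad M(z)=\int_{t_0}^\infty\omega_s(z)s^{-3/2}ds,$$

with $\omega_s=\sqrt\tau$ for $s>\tau$. Since $\omega_t$ is nondecreasing in $t$,

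$$2\omega_t/\sqrt t\le M\le2\sqrt{\tau/t_0}.\tag{4}$$

**Lemma 5.** For all $z$ and all $k\ge1$, $\ \|\nabla^kT(z)\|\le k!\,(8M(z))^k$.

*Proof.* Fix $z$ and put $D_i(t)=\nabla^i\Psi_t(z)/i!$. Differentiating (3) and using Lemmas 2 and 3, we obtain

$$\partial_tD_i=\tfrac12\nabla^2V_t(\Psi_t)D_i+R_i,\qquad\|R_i\|\le\frac12\sum_{j=2}^it^{-(j+1)/2}\sum_{i_1+\dots+i_j=i}\|D_{i_1}\|\cdots\|D_{i_j}\|.$$

A solution of $\partial_tv=\frac12\nabla^2V_t(\Psi_t)v$ satisfies $\partial_t|v|^2\ge\lambda_t|v|^2$. So the propagator from time $s$ back to time $t\le s$ has norm at most $\omega_t/\omega_s$. Also $D_1(\tau)=\sqrt\tau I$, and $D_i(\tau)=0$ for $i\ge2$.

Put $\rho=1/(8M)$ and $u(t)=\sum_{i=1}^k\rho^i\|D_i(t)\|$. Variation of constants gives

$$u(t)\le\rho\omega_t+\int_t^\tau\frac{\omega_t}{\omega_s}\cdot\frac1{2\sqrt s}\sum_{j=2}^k\Big(\frac{u(s)}{\sqrt s}\Big)^jds.$$

Suppose that $u(s)\le2\rho\omega_s$ on $[t,\tau]$. Then $u(s)/\sqrt s\le1/8$ by (4), and consequently

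$$u(t)\le\rho\omega_t+\omega_t\int_t^\tau\frac{u(s)^2}{\omega_ss^{3/2}}\,ds\le\rho\omega_t(1+4\rho M)=\tfrac32\rho\omega_t.$$

Since $u(\tau)=\rho\omega_\tau$, continuity shows that $u\le2\rho\omega$ on all of $[t_0,\tau]$. In particular,
$$\rho^k\|D_k(t_0)\|\le u(t_0)\le\sqrt{t_0}/8\le1.\qquad∎$$

**Lemma 6.** For $k=\lceil3\ell\rceil$, $\ E\,M(G)^{2k}\le(C\ell/h)^{2k}$.

*Proof.* We may assume $C_0\ge1$. Put $t_1=16C_0\ell^2$. Let $N(z)$ be the length of the set of $s\in[t_1,\tau]$ for which $\|A_s(\Psi_s(z))\|>2$. This set is empty if $t_1>\tau$. By Lemmas 1(1) and 4,

$$\mathbb P\{N(G)>1\}\le2\int_{t_1}^\infty e^{-s/C_0}ds=2C_0e^{-16\ell^2}.$$

Off the exceptional set of times, Lemma 3 gives $\lambda_s\ge s^{-1}-2s^{-2}$. On it, $\lambda_s\ge0$. So if $N\le1$,

$$\int_t^\tau\lambda_s\,ds\ge\log(\tau/t)-3\qquad(t_1\le t\le\tau).$$

With the monotonicity of $\omega$, this gives $\omega_t\le5\sqrt{\max(t,t_1)}$ for $t\le\tau$. Hence, when $N\le1$,

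$$M\le10\sqrt{t_1/t_0}+5\log\tau+2\le C\ell/h.$$

In every case (4) gives $M\le4e^\ell\le e^{2\ell}$. Since $k\le4\ell$, the event $\{N>1\}$ contributes at most $2C_0e^{4k\ell-16\ell^2}\le2C_0$ to the expectation. ∎

## 4. Proofs of the theorems

### Proof of Theorem 2

By affine invariance, assume that $f$ is isotropic. By Lemma 5 and (4), each derivative of $T$ of positive order is bounded. Let $T=\sum_{q\geq 0}T_q$ be its Hermite expansion. Then

$$E|\nabla^kT(G)|^2=\sum_qq(q-1)\cdots(q-k+1)\,E|T_q(G)|^2.$$

Take $k=\lceil3\ell\rceil$, $m\ge2k$ and $P=\sum_{q\le m}T_q$. From (1) and Lemmas 5 and 6,

$$E|T(G)-P(G)|^2\le(2/m)^kE|\nabla^kT(G)|^2\le d\Big(\frac{Ck^2\ell^2}{mh^2}\Big)^k.$$

For $m=\lceil Ch^{-2}\ell^4\rceil$ with a large enough constant, this is at most $de^{-2k}\le(h\varepsilon/4)^2$.

Translating $\gamma_{t_0}$ by $v$ changes it by at most $|v|/\sqrt{t_0}$ in $L_1$. Therefore $\|g_{P,t_0I}-g_{T,t_0I}\|_1\le\varepsilon/2$. Since $2t_0=h^2$, Lemma 4 gives $\|g_{T,t_0I}-\bar f_h\|_1\le\varepsilon/2$. The same lemma gives

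$$E|P(G)|^2\le E|T(G)|^2\le2d(1+t_0)\le3d.\qquad∎$$

### Proof of Theorem 1(1)

Let $m$ be as in Theorem 2. Polynomial maps of degree at most $m$ form a subspace of $L_2(\gamma;\mathbb R^d)$ of dimension $D=d\binom{m+d}{d}$. The ball of radius $4\sqrt d$ in this space has an $h\varepsilon$-net $\mathcal Q$ of size at most $(12\sqrt d/(h\varepsilon))^D\le e^{3D\ell}$.

The estimator is constructed in three steps.

1. Compute the mean $\bar X$ and covariance $S$ of the first half of the sample.
2. From the second half, form the smoothed observations $Y_i=X_i+hS^{1/2}G_i$ with independent Gaussian $G_i$. Given the first half, they are independent with density $p=f*\gamma_{h^2S}$.
3. Use Lemma 1(3) to select $\hat f$ among the densities $g_{\bar X+S^{1/2}Q,\ h^2S/2}$, $Q\in\mathcal Q$.

Put $W=\Sigma^{-1/2}S\Sigma^{-1/2}$ and $b=\Sigma^{-1/2}(\bar X-\mu)$. The coordinates of an isotropic log-concave vector have bounded fourth moments, so

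$$E\big(|W-I|^2+|b|^2\big)\le Cd^2/n.\tag{5}$$

Outside an event of probability $Cd^2/(n\varepsilon^2)$, we thus have $|W-I|\le\varepsilon$ and $|b|\le1$. Assume this holds. Pinsker's inequality gives, for every $s>0$,

$$\|\gamma_{sS}-\gamma_{s\Sigma}\|_1\le|W-I|\le\varepsilon.\tag{6}$$

In particular $\|p-\bar f_h\|_1\le\varepsilon$.

The polynomial $P$ of Theorem 2 satisfies $E|S^{-1/2}(P(G)-\bar X)|^2\le2(\sqrt{3d}+1)^2\le16d$, where the expectation is over $G$. So $S^{-1/2}(P-\bar X)$ is within $h\varepsilon$ of some $Q\in\mathcal Q$. The corresponding candidate is within $\sqrt2\,\varepsilon$ of $g_{P,h^2S/2}$. By (6) and Theorem 2, it is within $5\varepsilon$ of $p$. Hence

$$E\|\hat f-\bar f_h\|_1\le16\varepsilon+C\sqrt{D\ell/n}+Cd^2/(n\varepsilon^2).$$

Finally,

$$\log D\le\log d+\min\{m\log(d+1),\ d\log(m+1)\}\le C\min\{h^{-2}\ell^5,\ d\ell\}.$$

Replacing $\varepsilon$ by $\varepsilon/20$ proves the claim. ∎

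### Proof of Theorem 1(3)

We perturb a Gaussian by a random multilinear polynomial (compare [9]), and repeat the perturbation in many blocks so that it survives smoothing. Put

$$r=\lfloor d^{1/4}\rfloor,\qquad B=\lfloor d/r\rfloor,\qquad k=\Big\lfloor\frac{\log d}{8h^2}\Big\rfloor,\qquad J=\binom rk,\qquad R^2=r+2k.$$

For large $d$ we have $3\le k\le\sqrt r$. Hence $J\ge r^{k/2}$ and $\log J\ge ch^{-2}\log^2d$. For signs $\sigma=(\sigma_I)$ indexed by the $k$-subsets of $\{1,\dots,r\}$, define on $\mathbb R^r$

$$Q_\sigma(x)=J^{-1/2}\sum_I\sigma_I\prod_{i\in I}x_i.$$

*Choice of signs.* If $|x|\le R$, Maclaurin's inequality gives
$$J^{-1}\sum_I\prod_{i\in I}x_i^2\le(R^2/r)^k\le e^2.$$
For random signs, Hoeffding's inequality then gives $\mathbb P\{|Q_\sigma(x)|>r/2\}\le2e^{-r^2/(8e^2)}$.

By Lemma 1(4), the supremum of $|Q_\sigma|$ on this ball is at most twice its maximum on an $R/(2k)$-net. Such a net can be chosen with at most $(5k)^r$ points. So, for large $d$, at least half of all sign vectors satisfy $\sup_{|x|\le R}|Q_\sigma|\le r$.

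A Hamming ball of radius $J/4$ contains at most a fraction $e^{-J/8}$ of the sign vectors. We can therefore select at least $\frac12e^{J/8}$ of the good vectors at mutual distance at least $J/4$. For two selected vectors,

$$1\le\int(Q_\sigma-Q_{\sigma'})^2d\gamma\le4.$$

*The densities.* Let $\gamma^R$ be the standard Gaussian density on $\mathbb R^r$ conditioned on $|x|\le R$. A chi-square variable lies below its mean with probability at least $1/2$. Hence $\gamma^R\le2\gamma$, and every homogeneous $Q$ of degree $k$ satisfies

$$\int Q^2d\gamma^R\ge\mathbb P\{\chi^2_{r+2k}\le R^2\}\int Q^2d\gamma\ge\frac12\int Q^2d\gamma.\tag{7}$$

Put $u_\sigma=Q_\sigma/(10r)$ and $\phi_\sigma=(1+u_\sigma)\gamma^R$. On the ball, $|u_\sigma|\le1/10$. Two applications of Lemma 1(4) give $\|\nabla^2u_\sigma\|\le1/10$ there, so $\phi_\sigma$ is log-concave.

Each monomial of $Q_\sigma$ is odd in at least three coordinates. Thus $\phi_\sigma$ has the same mass, mean and covariance as $\gamma^R$, and this covariance is $s^2I$ with $s\le1$. Let $f_\sigma$ be the product of $B$ copies of $\phi_\sigma$, with standard Gaussian factors in any remaining coordinates.

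*Separation.* Let $Q=Q_\sigma-Q_{\sigma'}$, and let $Y$ be one block of a smoothed observation. Since $Q$ is multilinear, smoothing does not change its mean. By (7), the means of $Q(Y)$ under $\sigma$ and $\sigma'$ differ by

$$\frac1{10r}\int Q^2d\gamma^R\ge\frac1{20r}.$$

Since $\phi_\sigma,\phi_{\sigma'}\le3\gamma$, under either law $EQ(Y)^2\le12(1+h^2)^k\le12d^{1/8}$. By Chebyshev's inequality, the average of $Q$ over the $B$ blocks distinguishes the two smoothed laws with error probability at most
$$Cr^2d^{1/8}/B\le Cd^{-1/8}.$$
Their $L_1$ distance therefore exceeds $1$ for large $d$.

On the other hand, $\mathrm{KL}(f_\sigma\|f_{\sigma'})\le B\log(11/9)\le d$. If $nd\le J/40$, Fano's inequality [17] shows that any rule misidentifies a uniformly chosen $\sigma$ with probability at least $1/2$. The $L_1$ risk is then at least $1/4$. ∎

### Proof of Theorem 1(2)

By part (3), we may assume $h<d^{-1/20}$. We remove caps from a ball, as in [5], and choose their size so that smoothing does not hide them.

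Let $\upsilon$ be the uniform law on the unit ball. Put $t=a\min\{1,1/(h\sqrt d)\}$, where $a\le1/2$ is a small universal constant. Then $dt^2=a^2\min\{d,h^{-2}\}$ is large when $d$ is large. Put $F(s)=\upsilon\{x_1>s\}$ and $p=F(t)$. Let $w$ be the uniform measure of $\{\theta_1>t\}$ on the unit sphere.

*Two estimates.* We claim that

$$p\le w\le\min\{5p,\ e^{-dt^2/2}\},\qquad\kappa:=-F'(t)/p\le15\,dt.\tag{8}$$

The inequality $p\le w$ is immediate, and $w\le e^{-dt^2/2}$ is the standard cap bound. The density of $x_1$ is $\frac d{d-1}(1-s^2)$ times that of $\theta_1$. The latter decreases on $[0,1]$, so at least half of $w$ comes from $[t,3/4]$. This gives $p\ge7w/32$.

For the last bound, $-F'(s)$ is proportional to $(1-s^2)^{(d-1)/2}$. On $[t,t+1/(2dt)]$ its logarithmic derivative is at most $4dt$ in absolute value. Hence $p\ge-F'(t)/(2e^2dt)$.

*The densities.* Let $N=\lfloor1/(2w)\rfloor$, so that $1/20\le Np\le1/2$. For independent uniform unit vectors $\theta_1,\dots,\theta_N$, put

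$$H_j=\{x:x\cdot\theta_j>t\},\qquad E_j=H_j\setminus\bigcup_{i\ne j}H_i.$$

Each point of the ball lies in $H_i$ with probability at most $w$, so $E\upsilon(E_j)\ge p/2$. Fix a realization with $\sum_j\upsilon(E_j)\ge1/40$.

For $\sigma\in\{0,1\}^N$, let $f_\sigma$ be uniform on the ball with the halfspaces $H_j$, $\sigma_j=1$, removed. This density is log-concave and at most twice that of $\upsilon$. Its covariance is therefore at most $(2/d)I$.

We have $f_\sigma(E_j)=0$ if $\sigma_j=1$, and $f_\sigma(E_j)\ge\upsilon(E_j)$ otherwise. Changing one $\sigma_j$ changes the law of the sample by at most $2np$ in total variation. If $n\le1/(4p)$, comparing these pairs (Assouad's argument [17]) gives, for any estimator and uniform $\sigma$,

$$E\sum_j|\hat f(E_j)-f_\sigma(E_j)|\ge\frac14\sum_j\upsilon(E_j)\ge\frac1{160}.\tag{9}$$

*Effect of smoothing.* The function $F$ is log-concave, and $-F'$ decreases on $[t,\infty)$. Thus $|F(t+v)-F(t)|\le p(e^{\kappa|v|}-1)$ for all real $v$.

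Let $X\sim f_\sigma$ and let $\xi$ be the smoothing noise. Each $\xi\cdot\theta_j$ has variance at most $2h^2/d$. By (8), the probability that exactly one of $X$ and $X+\xi$ lies in $H_j$ is at most

$$2p\,E\big(e^{\kappa|\xi\cdot\theta_j|}-1\big)\le Cap.$$

The sets $E_j$ are disjoint and are determined by membership in the $H_i$. So smoothing changes the vector $(f_\sigma(E_j))_j$ by at most $2CaNp\le Ca$ in $\ell_1$ norm. Choose $a$ so that this is at most $1/320$. By (8) and (9), the risk is at least $1/320$ whenever $n\le\frac14e^{dt^2/2}$. ∎

### Proof of Theorem 3

By affine invariance, assume that $f$ is isotropic, and write $Y=X+hG$. By Lemma 1(2), there is a universal $a\in(0,1/2)$ such that every ball of radius $2\sqrt{ad}$ has $f$-probability at most $e^{-d}$.

Put $u=(X-X_i)/h$. Except with probability $e^{-d}$, we have $|u|^2\ge4ad$. In that case $|u+G|^2\le(1+a)d$ forces either $|G|^2\le(1-a)d$ or $u\cdot G\le-|u|^2/4$. Both events have exponentially small probability. Hence, for a universal $c_1>0$,

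$$\mathbb P\Big\{\min_i|Y-X_i|^2\le(1+a)h^2d\Big\}\le3ne^{-c_1d}.\tag{10}$$

By (5), $S\preceq(1+a/2)I$ except with probability $C/d$. For such $S$, the function

$$\tilde K(z)=\gamma_{h^2S}(z)\,\mathbf 1\{|z|^2>(1+a)h^2d\}$$

has integral at most $e^{-c_1d}$, after decreasing $c_1$ if necessary. Conditionally on such a sample,

$$E\,\frac{\sum_i\tilde K(Y-X_i)}{\bar f_h(Y)}\le ne^{-c_1d}.$$

Markov's inequality and (10) give the first assertion with $c=c_1/3$.

Both $f_n(Y)$ and $f_n^*(Y)$ are convex combinations of the numbers $\gamma_{h^2S}(Y-X_i)$. The $L_1$ bound follows from the identity $\|f_n-\bar f_h\|_1=2E_Y\big(1-f_n(Y)/\bar f_h(Y)\big)_+$. ∎
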